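\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\RR{\mathbb{R}}
\def\HH{\mathcal{H}}
\def\ER{\exists\mathbb{R}}

\begin{document}

\begin{center}
{\large\bf Universality of pattern storage in symmetric threshold-linear networks\\ with uniform drive and no self-connections}
\medskip

{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
In a symmetric threshold-linear network with zero diagonal and uniform external drive, the supports of the stable fixed points form an antichain. Curto and Morrison, who proved this, asked which antichains occur. We show that in their setting the question is at least as hard as solving arbitrary systems of polynomial inequalities, even when every pattern has only three active neurons. Given a set $S$ of positive vectors defined by strict polynomial inequalities with integer coefficients, we construct a list of triples such that the space of networks storing the list projects exactly onto $S$. Each point of $S$ comes from an inhibitory network with no other stable fixed points. It follows that recognizing the realizable antichains is hard for the existential theory of the reals. As an application, we find realizable lists of triples on $n$ neurons for which rational weights must have $2^{n^{2-o(1)}}$ bits. This is nearly the worst case: $2^{O(n^2)}$ bits suffice for any list of triples that can be stored with all silent neurons strictly below threshold. The proofs rest on the distance geometry of two acute triangles with a common side.
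\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

We study which collections of patterns can be held in memory by the threshold-linear network
\begin{equation}\label{eq:network}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,\qquad i\in[n]=\{1,\dots,n\}.
\end{equation}
The variable $x_i$ is a firing rate, and $[y]_+=\max\{y,0\}$. Throughout the paper, a {\it network} is a system~\eqref{eq:network} in which $W$ is {\it symmetric with zero diagonal} and all neurons receive the same drive $\theta>0$. It is {\it inhibitory} if all $W_{ij}\leq 0$. The memories of a network are its {\it stable supports}, the sets $\{i\mid x_i^*>0\}$ for asymptotically stable fixed points $x^*$. They do not depend on the value of $\theta$, so we identify a network with its matrix $W$.

Building on the theory of permitted sets~\cite{HSS,CDI}, Curto and Morrison~\cite{CM} proved that no stable support contains another. They also showed that the maximal cliques of any graph are the stable supports of some network, and they asked which antichains can be obtained in general.

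We show that this problem contains all systems of strict polynomial inequalities with integer coefficients. The rest of this section states the results, Theorems~\ref{thm:universal}, \ref{thm:hard} and~\ref{thm:precision}. Section~\ref{sec:prelim} recalls the fixed point conditions. Section~\ref{sec:geometry} works out what they say about two overlapping triples, and Section~\ref{sec:arithmetic} uses the answer to add and multiply. The theorems are proved in Section~\ref{sec:proofs}, with one combinatorial lemma left to the Appendix.

\subsection{Storing a list of patterns}

Let $\HH$ be a list of subsets of $[n]$. A network {\it stores} $\HH$ if every member of $\HH$ is a stable support. It {\it realizes} $\HH$ if, in addition, it has no other stable supports. We add the word {\it strictly} if, at each of these fixed points, every silent neuron receives strictly negative total input.

For the binary Hopfield model~\cite{Hopfield}, the corresponding problem of strict storage is a linear program in the weights. It can be solved in polynomial time, and by Cramer's rule integer weights with $O(n^2\log n)$ bits are enough. In~\eqref{eq:network}, a pattern specifies which neurons are active but leaves their rates free. The conditions on $W$ are therefore nonlinear.

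For pairs of neurons this causes no difficulty. A list of pairs can be stored if and only if it is a triangle-free graph (see Section~\ref{sec:conditions}). Clique constructions and exclusion rules of this kind go back to Vickers and Cannings~\cite{VC}, who studied the closely related patterns of evolutionarily stable strategies. In population genetics, where the matrix is symmetric but has an arbitrary diagonal, the patterns have been classified for small $n$; see~\cite{SSL}. We will see that for the networks considered here, the full difficulty appears as soon as pairs are replaced by triples.

\subsection{Summary of main results}

For a pair of neurons $E=\{i,j\}$, write $W_E=W_{ij}$. Our main theorem says that a list of triples can force the weights to satisfy any prescribed system of strict inequalities.

\begin{theorem}[Universality]\label{thm:universal}
Let $p_1,\dots,p_r$, with $r\geq1$, be polynomials computed from $1,\xi_1,\dots,\xi_k$ by a given sequence of $m$ additions, subtractions and multiplications, and let
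$$S=\{\xi\in\RR_{>0}^k\mid p_1(\xi)>0,\dots,p_r(\xi)>0\}.$$
One can construct in polynomial time a list $\HH$ of triples on $O(k+m+r)$ neurons, and pairs $E_0,\dots,E_k$, such that the map
$$\pi(W)=\Big(\frac{1+W_{E_1}}{1+W_{E_0}},\dots,\frac{1+W_{E_k}}{1+W_{E_0}}\Big)$$
has the following properties for symmetric networks~\eqref{eq:network} with zero diagonal.
\begin{itemize}
\item[(i)] If $W$ stores $\HH$, then $\pi(W)$ is defined and lies in $S$.
\item[(ii)] For each $\xi\in S$ there is an inhibitory network $W(\xi)$ that strictly realizes $\HH$ and satisfies $\pi(W(\xi))=\xi$. It depends continuously on $\xi$.
\end{itemize}
\end{theorem}

The map $W\mapsto W(\pi(W))$ retracts the space of networks realizing $\HH$ onto a copy of $S$. In particular, the homology of $S$ is a direct summand of the homology of that space.

The theorem also shows that $\HH$ is realizable exactly when $S$ is nonempty. Recall that $\ER$ is the class of decision problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over $\RR$. It contains NP~\cite{Matousek,SS}.

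\begin{theorem}\label{thm:hard}
Given a list of triples, it is $\ER$-hard to decide whether some symmetric network~\eqref{eq:network} with zero diagonal realizes it, and $\ER$-hard to decide whether some such network stores it. Deciding whether some such network strictly stores it is $\ER$-complete. All three statements remain true for inhibitory networks.
\end{theorem}

This is a negative answer to the characterization problem of~\cite{CM}. Unless $\mathrm{NP}=\ER$, the realizable antichains cannot be characterized by certificates that are checkable in polynomial time. Without any complexity assumption, no finite set of forbidden sublists describes the storable lists (Corollary~\ref{cor:ring}).

The model for these results is Mn\"ev's universality theorem for point configurations~\cite{Mnev}. The general method, simulating arithmetic by small geometric gadgets, is standard in that subject~\cite{Matousek,MS}. In neuroscience, the closest result we know is that of Kunin, Lienkaemper and Rosen~\cite{KLR}, who proved that recognizing convex neural codes is $\ER$-hard. Fitting feedforward networks to numerical data is also $\ER$-hard~\cite{AKM}. Here the data contain no numbers, and all of the arithmetic has to come from the coexistence of attractors.

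\subsection{Application: the precision of synaptic weights}

Universality lets us ask how finely the weights may need to be tuned. The next theorem answers this for strict storage of triples, up to a factor $n^{o(1)}$ in the top exponent.

\begin{theorem}\label{thm:precision}
Consider symmetric networks~\eqref{eq:network} with zero diagonal.
\begin{itemize}
\item[(i)] There is a constant $C$ with the following property. For all large $n$, some list of triples on at most $n$ neurons is strictly realized by an inhibitory network, but every network that stores it has two weights with
$$0<|W_E-W_{E'}|<2^{-2^N},\qquad\text{where } N\geq n^2\exp\big(-C\sqrt{\log n}\big).$$
If the weights are rational, one of them has a denominator with at least $2^{N-1}$ bits.
\item[(ii)] If a list of triples on $n$ neurons can be strictly stored, then it can be strictly stored using rational weights with $2^{O(n^2)}$ bits.
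\end{itemize}
\end{theorem}

Thus any learning rule that produces weights with polynomially many bits must fail on some realizable lists. Extra neurons that belong to none of the patterns do not help, since the proof never uses the absence of such neurons. Repeated squaring was used to force large coordinates in point configurations by Goodman, Pollack and Sturmfels~\cite{GPS}. To reach the exponent $n^{2-o(1)}$, we combine it with the constructions of Behrend~\cite{Behrend} and of Ruzsa and Szemer\'edi~\cite{RS}.

All three theorems concern worst-case lists. Their proofs use symmetry, the zero diagonal and the uniform drive, and we make no claim when one of these is dropped. We also do not determine the largest possible number of stable supports.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fixed point conditions}\label{sec:conditions}

As in~\cite{CM}, we work with the matrix $A=11^T-I+W$. It has zero diagonal, and $A_{ij}=1+W_{ij}$ for $i\neq j$. We write $A_\sigma$ for the principal submatrix on $\sigma$, and $1_\sigma$ for the all-ones vector. A {\it nondegenerate square distance matrix} is the matrix of squared distances between affinely independent points of a Euclidean space.

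\begin{proposition}[{\cite[Lemma 2.1, Theorem 3.8, Proposition 3.9]{CM}}]\label{prop:conditions}
Let $|\sigma|\geq2$. If $\sigma$ is a stable support, then
\begin{itemize}
\item[(i)] $A_\sigma$ is a nondegenerate square distance matrix;
\item[(ii)] the entries of $\mu=A_\sigma^{-1}1_\sigma$ are positive, and their sum exceeds $1$;
\item[(iii)] (off-neuron conditions) $\sum_{i\in\sigma}A_{ki}\mu_i\leq1$ for each $k\notin\sigma$.
\end{itemize}
Moreover, $\sigma$ is strictly stored if and only if (i) and (ii) hold and all inequalities in (iii) are strict.
\end{proposition}

We use two further facts from~\cite{CM}. The first is the {\it antichain property}: no stable support properly contains another~\cite[Theorem 1.1]{CM}. The second is that $I-W_\sigma$ is positive definite for every stable support $\sigma$. Its $2\times2$ principal minors give
\begin{equation}\label{eq:range}
0<A_{ij}<2\quad\text{for distinct neurons $i,j$ in a common stable support.}
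\end{equation}

For $\sigma=\{i,j\}$, the off-neuron conditions read
\begin{equation}\label{eq:pair}
A_{ki}+A_{kj}\leq A_{ij}.
\end{equation}
By~\eqref{eq:range}, these cannot hold for all three edges of a triangle. Conversely, the edges of a triangle-free graph are maximal cliques, so they can be stored by~\cite[Theorem 1.3]{CM}.

\subsection{Triples}\label{sec:triples}

Let $\sigma=\{1,2,3\}$, with $a=A_{12}$, $b=A_{13}$ and $c=A_{23}$. We call $\sigma$, or $(a,b,c)$, {\it acute} if each of these numbers is less than the sum of the other two. Equivalently, the numbers $p,q,r$ defined by
$$a=p+q,\qquad b=p+r,\qquad c=q+r$$
are positive. When $abc\neq0$, direct multiplication shows that
\begin{equation}\label{eq:mu}
\mu=A_\sigma^{-1}1_\sigma=\Big(\frac{p}{ab},\ \frac{q}{ac},\ \frac{r}{bc}\Big).
\end{equation}
Hence every stored triple is acute. Conversely, an acute triple consists of the squared side lengths of an acute triangle. It therefore satisfies condition (i), and $\mu>0$. If also $a,b,c<1$, then $1=a\mu_2+b\mu_3<\mu_1+\mu_2+\mu_3$, so (ii) holds.

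Acuteness and the off-neuron conditions are unchanged when $A$ is multiplied by a positive constant.

\section{Some geometric lemmas}\label{sec:geometry}

\subsection{Butterflies}

A {\it butterfly} is a set of four neurons, say $\{1,2,3,4\}$, together with the two triples $\{1,2,3\}$ and $\{1,2,4\}$. We call $\{1,2\}$ its {\it hinge} and $\{3,4\}$ its {\it tip}. Its six entries will always be named
$$a=A_{12},\quad b=A_{13},\quad c=A_{23},\quad d=A_{14},\quad e=A_{24},\quad f=A_{34}.$$
The butterfly is {\it admissible} if both triples are acute and each satisfies the off-neuron condition for the remaining neuron. It is {\it strictly admissible} if these two inequalities are strict. They take a simple form in terms of
$$u=c-b,\qquad v=d-e,\qquad h=\frac{u+v}{2},\qquad t=\frac{d+e-b-c}{2}.$$
Note that
\begin{equation}\label{eq:ht}
d-b=h+t,\qquad c-e=h-t.
\end{equation}

\begin{lemma}\label{lem:identity}
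Suppose both triples of a butterfly are acute. Up to positive factors, its two off-neuron conditions are
\begin{equation}\label{eq:butterfly}
af+\kappa t\leq uh\qquad\text{and}\qquad af-\kappa' t\leq vh,
\end{equation}
where $\kappa>a$ is a continuous function of $(a,b,c)$, and $\kappa'>a$ is a continuous function of $(a,d,e)$.
\end{lemma}

\begin{proof}
The condition for $\{1,2,3\}$ and neuron $4$ is $d\mu_1+e\mu_2+f\mu_3\leq1$. Subtracting the identity $b\mu_1+c\mu_2=1$ and using~\eqref{eq:ht}, we get
$$(t+h)\mu_1+(t-h)\mu_2+f\mu_3\leq0.$$
Substitute~\eqref{eq:mu} and multiply by $abc/r$. The result is
$$af+\frac{qb+pc}{r}\,t\leq\frac{qb-pc}{r}\,h.$$
Now $qb-pc=r(q-p)=ru$ and $qb+pc=ra+2pq$. This gives the first inequality, with $\kappa=a+2pq/r$. The relabeling $1\leftrightarrow2$, $3\leftrightarrow4$ exchanges the two triples. It fixes $a,f,h$, exchanges $u$ with $v$, and changes the sign of $t$. This gives the second inequality.
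\end{proof}

\begin{lemma}\label{lem:butterfly}
\begin{itemize}
\item[(i)] An admissible butterfly satisfies $f<a$, $f\leq|d-b|$ and $f\leq|c-e|$.
\item[(ii)] If $(a,b,c)$ is acute, $d=c$, $e=b$ and $af<(c-b)^2$, then the butterfly is strictly admissible.
\item[(iii)] If $0<f<a$, then the choice $b=e=a$, $c=d=(3a+f)/2$ is strictly admissible.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Acuteness gives $|u|,|v|<a$, and hence $|h|<a$. Use the first inequality of~\eqref{eq:butterfly} if $t\geq0$, and the second if $t<0$. In either case $af+a|t|\leq a|h|$, so $f\leq|h|-|t|$. All three claims follow, the last two by~\eqref{eq:ht}.

(ii) Both triples are acute, $t=0$, and $u=v=h=c-b$. So both inequalities in~\eqref{eq:butterfly} are strict.

(iii) We have $a=b<c<2a$, so $(a,b,c)$ is acute. Also $(c-b)^2=(a+f)^2/4>af$, and (ii) applies.
\end{proof}

The boundary case $af=(c-b)^2$ in part (ii) is Ptolemy's relation for an isosceles trapezoid. Parts (i) and (iii) say that a butterfly compares its tip with its hinge: it forces $f<a$, and it places no other restriction on two positive values $f$ and $a$.

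\subsection{Assembling a network from cells}

Next we put triples and butterflies together without creating new constraints or unwanted stable supports.

\begin{definition}
A {\it cell} is a triple or a butterfly. The {\it graph} of a collection of cells has their neurons as vertices, and joins two neurons when they lie in a common cell. The collection is a {\it cell system} if any two cells share at most two neurons, and every clique of the graph lies in a cell. Its {\it list} consists of the triple cells and the two triples of each butterfly.

An assignment of real values to the edges of the graph is {\it (strictly) admissible} if every triple cell is acute and every butterfly is (strictly) admissible.
\end{definition}

\begin{proposition}\label{prop:cells}
Let $\HH$ be the list of a cell system.
\begin{itemize}
\item[(i)] If a network stores $\HH$, then the entries of $A$ on the edges form an admissible assignment.
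\item[(ii)] Every positive, strictly admissible assignment arises in this way, up to a common positive factor, from an inhibitory network that strictly realizes $\HH$. The network can be chosen to depend continuously on the assignment.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:conditions} and Section~\ref{sec:triples}.

For (ii), rescale the values so that the largest is $1/2$, and use them as the entries of $A$ on the edges. On non-edges put $A_{ij}=-L$. Here $L$ is the largest value of $(\sum_i\mu_i)/\min_i\mu_i$ over the vectors~\eqref{eq:mu} of the triples in $\HH$. This network is inhibitory and depends continuously on the assignment.

We first show that it strictly stores each $\sigma\in\HH$. Conditions (i) and (ii) of Proposition~\ref{prop:conditions} hold by Section~\ref{sec:triples}. Let $k\notin\sigma$. If $k$ is not adjacent to some $j\in\sigma$, then
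$$\sum_{i\in\sigma}A_{ki}\mu_i\leq-L\mu_j+\frac12\sum_{i\in\sigma}\mu_i<0.$$
Otherwise $\sigma\cup\{k\}$ is a clique of size four, so it is a butterfly cell. No other cell contains three of its neurons, so $\sigma$ is one of its own two triples. The strict off-neuron condition then holds by assumption.

Now suppose that $\tau\notin\HH$ is a stable support. By~\eqref{eq:range} it is a clique, so it lies in a cell. By the antichain property, it neither contains nor is contained in a listed triple of that cell. Thus the cell is a butterfly, and $\tau$ is $\{1,3,4\}$, $\{2,3,4\}$ or $\{3,4\}$. In the first two cases, acuteness requires $|d-b|<f$ or $|c-e|<f$. In the third, \eqref{eq:pair} requires $b+d\leq f$. Each of these contradicts Lemma~\ref{lem:butterfly}(i).
\end{proof}

\begin{corollary}\label{cor:ring}
For every $m\geq4$ there is a list of $2m$ triples that no network stores, although each of its proper sublists is stored by some network.
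\end{corollary}

\begin{proof}
Take disjoint pairs $F_1,\dots,F_m$, and the butterflies with hinge $F_i$ and tip $F_{i+1}$, with indices modulo $m$. Storing their triples would force $A_{F_1}>\dots>A_{F_m}>A_{F_1}$.

Now delete one triple. By symmetry we may assume that it belongs to the butterfly with hinge $F_m$. What remains is the list of $m-1$ butterflies and one triple cell. Since $m\geq4$, each clique lies in two consecutive pairs, and these cells form a cell system. Give $F_1,\dots,F_m$ decreasing positive values, complete the butterflies by Lemma~\ref{lem:butterfly}(iii), and make the triple cell equilateral. Then apply Proposition~\ref{prop:cells}(ii).
\end{proof}

\section{Arithmetic with triples}\label{sec:arithmetic}

\subsection{Circuits}

A {\it circuit} consists of pairwise disjoint cells, called {\it blocks}, together with a set of {\it wires}. A wire is an ordered pair $(E,E')$ of edges of blocks, possibly of the same block. It stands for the inequality $A_E<A_{E'}$.

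To turn a wire into cells, take six new neurons, grouped into pairs $F_1,F_2,F_3$, and put $F_0=E$ and $F_4=E'$. For $i=1,\dots,4$, add the butterfly with tip $F_{i-1}$ and hinge $F_i$.

\begin{lemma}\label{lem:wires}
The blocks and wire butterflies of a circuit form a cell system. Every admissible assignment satisfies the wire inequalities. Conversely, consider positive values on the edges of the blocks that are strictly admissible on each block and satisfy the wire inequalities. They extend, continuously, to a positive and strictly admissible assignment of the whole system.
\end{lemma}

\begin{proof}
A wire butterfly contains at most two block neurons, so it shares at most two neurons with a block or with a butterfly of another wire. Two butterflies of the same wire meet in a subset of some $F_i$.

Consider a clique. If it meets the pair $F_2$ of a wire, then it lies in $F_1\cup F_2$ or in $F_2\cup F_3$, because no edge joins $F_1$ to $F_3$. If it meets $F_1$ but not $F_2$, it lies in $F_0\cup F_1$. If it meets $F_3$ but not $F_2$, it lies in $F_3\cup F_4$. Any other clique consists of block neurons. Wires add no edges between those, so such a clique lies in a block.

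The wire inequalities follow from four applications of Lemma~\ref{lem:butterfly}(i). For the converse, give $F_0,\dots,F_4$ values in arithmetic progression and apply Lemma~\ref{lem:butterfly}(iii). The edges between $F_{i-1}$ and $F_i$ belong to only one cell, so these choices do not conflict.
\end{proof}

From now on we only specify blocks and wires. A {\it variable} is an edge of a block, and we use the same letter for its value. A {\it fresh variable} is one edge of a new triple block whose other two edges will not be used. It is positive in every admissible assignment. It can be given any positive value, by making its block equilateral.

To {\it impose} a relation among variables, not necessarily distinct, is to add blocks and wires with the following two properties.
\begin{itemize}
\item {\it Soundness.} The relation holds in every admissible assignment.
\item {\it Completeness.} Given positive values that satisfy the relation, the edges of the new blocks can be given positive values so that the new blocks are strictly admissible and the new wire inequalities hold. These values depend continuously on the given ones.
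\end{itemize}
Different relations use different new blocks, so any number of them can be imposed together. Whenever we choose a number from a bounded open interval, we take the midpoint. The endpoints will always be continuous functions of the data, which takes care of continuity.

\subsection{Sums and products}

\begin{lemma}\label{lem:linear}
For $i,j\geq1$, the relation $x_1+\dots+x_i<y_1+\dots+y_j$ can be imposed with $O(i+j)$ blocks and wires.
\end{lemma}

\begin{proof}
The relation $x<y$ is a single wire.

To impose $z<x+y$, add a triple block with edges $a,b,c$, and the wires $a<x$, $b<y$, $z<c$. Soundness follows from $c<a+b$. For completeness, choose $\lambda$ with $z/(x+y)<\lambda<1$, and put $a=\lambda x$ and $b=\lambda y$. Then choose $c$ with $\max\{z,|a-b|\}<c<a+b$.

To impose $x+y<z$, add a butterfly block and the wires
$$x<f,\qquad y<b,\qquad b<d,\qquad d<z.$$
By Lemma~\ref{lem:butterfly}(i), every admissible assignment has $x+y<f+b\leq d<z$. For completeness, let $\eta=(z-x-y)/4$, and put
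$$f=x+\eta,\qquad b=e=y+\eta,\qquad c=d=z-\eta.$$
Then $u=c-b=f+\eta$, so we can choose $a$ with $u<a<\min\{b+c,\ u^2/f\}$. The triple $(a,b,c)$ is acute, and Lemma~\ref{lem:butterfly}(ii) applies.

The remaining cases follow by induction on $i+j$. If $i\geq2$, take a fresh variable $w$, impose $x_1+x_2<w$, and replace $x_1+x_2$ by $w$ in the relation. Otherwise, impose $w<y_1+y_2$ and replace $y_1+y_2$ by $w$. In either case the two new relations imply the original one. When the original one holds for positive values, the positive $w$ satisfying both new relations form a nonempty bounded open interval.
\end{proof}

Multiplication comes from the inequality $af\leq uh$, which~\eqref{eq:butterfly} gives when $t\geq0$. Acuteness restricts the range of these four quantities. A linear substitution removes the restriction.

\begin{lemma}\label{lem:product}
For fresh variables $x,y,z,w$, the relation $xy<zw$ can be imposed with a bounded number of blocks and wires.
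\end{lemma}

\begin{proof}
Define four linear forms by
$$\begin{pmatrix}L_u&L_a\\ L_f&L_h\end{pmatrix}
=\begin{pmatrix}3&2\\1&1\end{pmatrix}\begin{pmatrix}z&x\\y&w\end{pmatrix}\begin{pmatrix}1&3\\1&4\end{pmatrix}.$$
Explicitly,
\begin{align*}
L_u&=3z+3x+2y+2w, & L_a&=9z+12x+6y+8w,\\
L_f&=z+x+y+w, & L_h&=3z+4x+3y+4w.
\end{align*}
For positive $x,y,z,w$, these forms are positive, with $L_u<L_h$ and $2L_h<L_a$. Taking determinants gives
\begin{equation}\label{eq:det}
L_uL_h-L_aL_f=zw-xy.
\end{equation}
Add a butterfly block, and impose
\begin{equation}\label{eq:sandwich}
t>0,\qquad a>L_a,\qquad f>L_f,\qquad 0<u<L_u,\qquad h<L_h.
\end{equation}
After clearing denominators and moving negative terms across, each of these has the form in Lemma~\ref{lem:linear}. For example, $h<L_h$ reads $c+d<b+e+2L_h$.

In an admissible assignment, \eqref{eq:butterfly} and~\eqref{eq:sandwich} give
$$L_aL_f<af\leq uh<uL_h<L_uL_h.$$
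By~\eqref{eq:det}, this proves soundness.

For completeness, suppose that $xy<zw$, and choose $\rho$ with $1<\rho<\big(L_uL_h/(L_aL_f)\big)^{1/4}$. Put
$$a=\rho L_a,\qquad f=\rho L_f,\qquad u=L_u/\rho,\qquad h=L_h/\rho,\qquad v=2h-u.$$
Then $0<u<v<a$ and $af<uh<vh$. Put $b=a-u/2$ and $c=a+u/2$. The triple $(a,b,c)$ is acute, and it determines $\kappa$. Choose $t$ with $0<t<(uh-af)/\kappa$, and put
$$d=a+t+v/2,\qquad e=a+t-v/2.$$
The triple $(a,d,e)$ is also acute, and the numbers $u,v,h,t$ agree with their definitions in terms of the six entries. Both inequalities in~\eqref{eq:butterfly} are strict, and~\eqref{eq:sandwich} holds.
\end{proof}

\subsection{Polynomial inequalities}

All of our relations are strict inequalities, so we cannot copy a value exactly. Instead we carry an upper and a lower bound for each step of a computation.

\begin{proposition}\label{prop:polynomial}
Let $S$ be as in Theorem~\ref{thm:universal}. For fresh variables $X_0,\dots,X_k$, the relation
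$$(X_1/X_0,\dots,X_k/X_0)\in S$$
can be imposed with $O(k+m+r)$ blocks and wires, which can be listed in polynomial time.
\end{proposition}

\begin{proof}
We first remove the subtractions. Write $1=(1+1)-1$ and $\xi_i=(\xi_i+1)-1$. Carry every later value as a difference $P-N$, using
$$(P-N)(P'-N')=(PP'+NN')-(PN'+NP')$$
and the similar rules for sums and differences. We obtain polynomials $g_1,\dots,g_\ell$, with $\ell=O(k+m+1)$, each of which is the sum or product of two earlier polynomials or inputs. They are positive on $\RR_{>0}^k$. Each $p_i$ equals $P_i-N_i$, where $P_i$ and $N_i$ are among the inputs and the $g_j$.

For each $g_j$, take two fresh variables $g_j^-$ and $g_j^+$. For the inputs, put $1^\pm=X_0$ and $\xi_i^\pm=X_i$. Using Lemmas~\ref{lem:linear} and~\ref{lem:product}, impose at each step
\begin{align*}
g^-&<\alpha^-+\beta^-, & \alpha^++\beta^+&<g^+, &&\text{if } g=\alpha+\beta;\\
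g^-X_0&<\alpha^-\beta^-, & \alpha^+\beta^+&<g^+X_0, &&\text{if } g=\alpha\beta.
\end{align*}
Finally, add the wires $N_i^+<P_i^-$ for $i=1,\dots,r$.

Take an admissible assignment, and put $\xi_i=X_i/X_0$. Fresh variables are positive, so induction gives $g^-\leq X_0\,g(\xi)\leq g^+$ at every step. The final wires then give $N_i(\xi)<P_i(\xi)$ for all $i$. Thus $\xi\in S$, which proves soundness.

Conversely, suppose that positive values $X_0,\dots,X_k$ give a point $\xi\in S$. Define $\rho>1$ by
$$\rho^{\,3^{\ell+1}}=\min_i\frac{P_i(\xi)}{N_i(\xi)},\qquad\text{and put}\qquad g_j^\pm=\rho^{\pm3^j}X_0\,g_j(\xi).$$
The inputs have the same form, with exponent $0$. The relations at step $j$ hold because $3^j$ exceeds the sum of any two earlier exponents. The final wires hold because $2\cdot3^\ell<3^{\ell+1}$. All of these values are continuous in $X_0,\dots,X_k$.
\end{proof}

\section{Proof of Theorems~\ref{thm:universal}, \ref{thm:hard} and~\ref{thm:precision}}\label{sec:proofs}

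\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take fresh variables $X_0,\dots,X_k$, carried by edges $E_0,\dots,E_k$, and impose the relation of Proposition~\ref{prop:polynomial}. By Lemma~\ref{lem:wires}, the resulting circuit gives a cell system on $O(k+m+r)$ neurons. Let $\HH$ be its list.

If $W$ stores $\HH$, then the entries $A_E=1+W_E$ form an admissible assignment, by Proposition~\ref{prop:cells}(i). Hence $A_{E_0}>0$, and soundness gives $\pi(W)\in S$.

Given $\xi\in S$, put $X_0=1$ and $X_i=\xi_i$. Completeness and Lemma~\ref{lem:wires} extend these values to a positive, strictly admissible assignment. Proposition~\ref{prop:cells}(ii) turns it into the required network $W(\xi)$. Each of these steps is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It is $\ER$-complete to decide whether a system of strict polynomial inequalities with integer coefficients has a real solution; see~\cite{SS} and~\cite[Proposition 3.5]{Matousek}. Given such a system, replace each unknown by a difference of two positive unknowns, and apply Theorem~\ref{thm:universal}. If the system has a solution, an inhibitory network strictly realizes $\HH$. If it has none, no network stores $\HH$. This proves all of the hardness statements.

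For membership, let $\HH$ be any list of triples. By Proposition~\ref{prop:conditions} and Section~\ref{sec:triples}, after rescaling $A$, the list can be strictly stored if and only if the following system has a solution:
\begin{equation}\label{eq:system}
\begin{gathered}
A_{ij}<1\ \text{ for all } i\neq j,\qquad \text{every $\sigma\in\HH$ is acute},\\
\sum_{i\in\sigma}A_{ki}(A_\sigma^{-1}1_\sigma)_i<1\ \text{ for all }\sigma\in\HH,\ k\notin\sigma.
\end{gathered}
\end{equation}
Every solution is an inhibitory network that strictly stores $\HH$. Clearing the positive denominators in~\eqref{eq:mu} turns~\eqref{eq:system} into polynomially many strict inequalities of degree at most $3$, with bounded integer coefficients. So strict storage is in $\ER$.
\end{proof}

A chain of $T$ squarings uses about $T$ neurons, which would only give $2^{\Omega(n)}$ bits in Theorem~\ref{thm:precision}. However, the variables of a circuit are carried by edges. We can therefore merge neurons, as long as edges stay distinct and no new triangles appear.

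Call a cell system {\it $(K,T)$-layered} if its neurons have distinct labels $(i,s)\in[K]\times[T]$ such that adjacent neurons $(i,s)$ and $(j,s')$ always satisfy $i\neq j$ and $|s-s'|\leq1$. We refer to $i$ as the {\it type} and to $s$ as the {\it layer}. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:fold}
Fix $K$. For all large $n$ there is an integer $T\geq n^2\exp(-O(\sqrt{\log n}))$ with the following property. For every $(K,T)$-layered cell system, there is a cell system on at most $n$ neurons that has the same admissible and strictly admissible assignments, under a bijection between the edges of the two graphs.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
(i) Take fresh variables $X_s,Y_s$ for $s=1,\dots,T$, and write $\gamma_s=Y_s/X_s-1$. Let
$$S=\{\xi\in\RR^3_{>0}\mid 2<2\xi_1<3,\ \ 0<\xi_3-\xi_2<\xi_2(\xi_1-1)^2\}.$$
For each $s<T$, apply Proposition~\ref{prop:polynomial} to this set and the variables $(X_s,Y_s,X_{s+1},Y_{s+1})$. This imposes
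\begin{equation}\label{eq:squaring}
0<\gamma_s<\tfrac12,\qquad 0<\gamma_{s+1}<\gamma_s^2.
\end{equation}
These relations are satisfied by $X_s=1$ and $\gamma_s=3^{-3^s}$. So the resulting cell system has a positive, strictly admissible assignment.

Let layer $s$ consist of the two blocks carrying $X_s$ and $Y_s$, together with the neurons added for the $s$th relation when $s<T$. The construction is the same for each $s$, so we can give corresponding neurons the same type. The number $K$ of types is an absolute constant. An edge either lies within a layer, or joins a wire neuron in layer $s$ to a block neuron in layer $s+1$. In both cases its ends have different types. The system is therefore $(K,T)$-layered.

Take $T$ from Lemma~\ref{lem:fold}, and let $\HH$ be the list of the cell system provided by that lemma. By Proposition~\ref{prop:cells}, an inhibitory network strictly realizes $\HH$, and every network storing $\HH$ satisfies~\eqref{eq:squaring}. In such a network, $0<\gamma_T<2^{-2^{T-1}}$. The edge carrying $X_T$ still lies in a listed triple, so $X_T<2$ by~\eqref{eq:range}. Hence
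$$0<Y_T-X_T<2\cdot2^{-2^{T-1}}\leq2^{-2^{T-2}}.$$
The quantity $Y_T-X_T$ is a difference of two weights, so we may take $N=T-2$. Distinct rationals with denominators $q$ and $q'$ differ by at least $1/(qq')$. One of the two denominators must therefore exceed $2^{2^{N-1}}$.

(ii) Suppose a nonempty subset of $\RR^\nu$ is defined by strict polynomial inequalities of degree at most $\delta\geq2$, with integer coefficients of at most $\tau$ bits. Then it contains a rational point whose coordinates have $\tau\delta^{O(\nu)}$ bits; see~\cite[Theorem 13.15]{BPR} and~\cite[Section 3]{Matousek}. Apply this to~\eqref{eq:system}, with $\nu=\binom n2$, $\delta=3$ and $\tau=O(1)$.
\end{proof}

\section{Appendix}

\subsection{Behrend's construction}

Fix $K$, and let $R$ be large. We need a set $B\subseteq\{0,10,20,\dots,10R\}$ of size at least $R\exp(-O(\sqrt{\log R}))$ with the following property. For distinct $i,j,l\in[K]$ and $\beta,\beta',\beta''\in B$,
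\begin{equation}\label{eq:behrend}
(j-i)\beta+(l-j)\beta'+(i-l)\beta''=0\quad\Longrightarrow\quad\beta=\beta'=\beta''.
\end{equation}
We recall the standard construction~\cite{Behrend}. Put $\nu=\lceil\sqrt{\log R}\rceil$ and $D=\lfloor R^{1/\nu}/K\rfloor$. Consider the $D^\nu$ integers with $\nu$ digits in base $KD$, each digit less than $D$. They are all less than $R$. At least $D^\nu/(\nu D^2)=R\exp(-O(\sqrt{\log R}))$ of them have the same sum of squared digits.

Up to the order of the unknowns, the equation in~\eqref{eq:behrend} reads $\lambda\beta+\lambda'\beta'=(\lambda+\lambda')\beta''$, with positive integers $\lambda,\lambda'$ such that $\lambda+\lambda'<K$. For the chosen integers it involves no carries, so it also holds for their digit vectors. These lie on a sphere, and strict convexity forces them to be equal. Multiplying the chosen integers by $10$ gives $B$.

\subsection{Proof of Lemma~\ref{lem:fold}}

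The labeling below adapts that of Ruzsa and Szemer\'edi~\cite{RS}. Let $R$ be a large multiple of $10$, take $B$ as above, and put $T=R|B|$. Cut the layers into $|B|$ {\it rows} of $R$ consecutive layers, and name the rows by the elements of $B$. Each neuron now has a type $i$, a row $\beta$, and a position $s\in[R]$ within its row.

Call a neuron a {\it boundary} neuron if $s\in\{1,R\}$, and an {\it interior} neuron otherwise. Define a map $\phi$ that keeps each boundary neuron as a separate vertex, and sends an interior neuron to the pair
$$(i,\ s+i\beta).$$
The image has $O(R)$ elements. We can thus choose $R=\Theta(n)$ so that it has at most $n$, and then $T\geq n^2\exp(-O(\sqrt{\log n}))$. Let $G$ be the graph of the layered system. We record three facts.
\begin{itemize}
\item[(a)] The map $\phi$ is injective on each row. Adjacent neurons have different images.
\item[(b)] An edge with an interior end lies within one row. The interior neighbors of a boundary neuron all lie in a single layer.
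\item[(c)] Suppose two interior neurons of row $\beta$ have types $i\neq j$, and their positions differ by at most $1$. Then their images determine $\beta$.
\end{itemize}
The first two are immediate. For (c), the second coordinates of the images differ by $(j-i)\beta$, up to an error of at most $1$, and $(j-i)\beta$ is a multiple of $10$.

\paragraph{Distinct edges have distinct images.} This is clear for edges with two boundary ends. For any other edge, the image determines the row, by (b) and (c). It then determines the edge, by (a).

\paragraph{Every triangle of $\phi(G)$ is the image of a triangle.} Lift the three edges of the triangle to $G$. By (a), it is enough to show that the lifts lie in one row. There are four cases, according to the number of boundary vertices of the triangle.

If there are none, the vertices have distinct types $i,j,l$. Let $\beta,\beta',\beta''$ be the rows of the three lifts, in cyclic order. Adding the differences of second coordinates around the triangle gives
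$$|(j-i)\beta+(l-j)\beta'+(i-l)\beta''|\leq3.$$
The left side is a multiple of $10$, so it vanishes. By~\eqref{eq:behrend}, the rows agree.

If there is one, the two lifts at that vertex lie in its row, and their other ends lie in a single layer. These ends have the same images as the ends of the third lift, so they have different types. By (c), the third lift lies in the same row.

If there are two in the same row, then all three lifts lie in that row, by (b). If there are two in different rows, they have positions $R$ and $1$, since they are adjacent. The images of their interior neighbors then have second coordinates congruent to $9$ and to $2$ modulo $10$, respectively. So the third vertex cannot exist.

If there are three, the triangle is already a triangle of $G$.

\paragraph{Conclusion.} Consider a clique of $\phi(G)$. Any two of its edges at a common vertex lie in a triangle, so their unique lifts use the same preimage of that vertex. Hence the clique lifts to a clique of $G$, and it lies in the image of a cell.

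By (a), $\phi$ is injective on each cell. If the images of two cells shared three neurons, the cells would share three edges, which is impossible. So the images of the cells form a cell system with graph $\phi(G)$. The map $\phi$ is a bijection on edges and on cells, and it carries listed triples to listed triples. Since admissibility and strict admissibility are conditions on the edges of individual cells, both are preserved. \qed

\begin{thebibliography}{99}

\bibitem{HSS} R.~H.~R. Hahnloser, H.~S. Seung, and J.-J. Slotine. Permitted and forbidden sets in symmetric threshold-linear networks. {\it Neural Computation}, 15:621--638, 2003.

\bibitem{CDI} C.~Curto, A.~Degeratu, and V.~Itskov. Encoding binary neural codes in networks of threshold-linear neurons. {\it Neural Computation}, 25:2858--2903, 2013.

\bibitem{CM} C.~Curto and K.~Morrison. Pattern completion in symmetric threshold-linear networks. {\it Neural Computation}, 28:2825--2852, 2016. Statement numbers refer to arXiv:1512.00897.

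\bibitem{Hopfield} J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. {\it Proc. Natl. Acad. Sci. USA}, 79:2554--2558, 1982.

\bibitem{VC} G.~T. Vickers and C.~Cannings. Patterns of ESS's I; C.~Cannings and G.~T. Vickers. Patterns of ESS's II. {\it J. Theor. Biol.}, 132:387--408 and 409--420, 1988.

\bibitem{SSL} L.~Su, C.~Sesanker, and R.~Lui. Coexisting stable equilibria in a multiple-allele population genetics model. arXiv:1108.5110, 2011.

\bibitem{Matousek} J.~Matou\v{s}ek. Intersection graphs of segments and $\ER$. arXiv:1406.2636, 2014.

\bibitem{SS} M.~Schaefer and D.~\v{S}tefankovi\v{c}. Fixed points, Nash equilibria, and the existential theory of the reals. {\it Theory Comput. Syst.}, 60:172--193, 2017.

\bibitem{Mnev} N.~E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In {\it Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, pages 527--543. Springer, 1988.

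\bibitem{MS} T.~Miltzow and R.~F. Schmiermann. On classifying continuous constraint satisfaction problems. In {\it Proc. 62nd IEEE Symposium on Foundations of Computer Science}, 2021.

\bibitem{KLR} A.~Kunin, C.~Lienkaemper, and Z.~Rosen. Oriented matroids and combinatorial neural codes. arXiv:2002.03542, 2020.

\bibitem{AKM} M.~Abrahamsen, L.~Kleist, and T.~Miltzow. Training neural networks is $\ER$-complete. In {\it Advances in Neural Information Processing Systems} 34, 2021.

\bibitem{GPS} J.~E. Goodman, R.~Pollack, and B.~Sturmfels. The intrinsic spread of a configuration in $\RR^d$. {\it J. Amer. Math. Soc.}, 3:639--651, 1990.

\bibitem{Behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. {\it Proc. Natl. Acad. Sci. USA}, 32:331--332, 1946.

\bibitem{RS} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. In {\it Combinatorics (Keszthely, 1976)}, volume II, pages 939--945. North-Holland, 1978.

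\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. {\it Algorithms in Real Algebraic Geometry}. Springer, 2003.

\end{thebibliography}

\end{document}
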